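\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\lbar}{\overline}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Reduction of Complexity for Two-Time-Scale Switching Control:
Weak Convergence Uniformly over Controls and the Exponent $4/9$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controlled diffusions modulated by a finite Markov chain that moves
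at rate $1/\e$ inside irreducible clusters and at rate one between them.
The control set is compact, and the coefficients are Lipschitz in the state
and $\frac12$-H\"older in time. The diffusion coefficient may depend on both
the control and the fast chain. We compare the set of all attainable path
laws with the corresponding set for the aggregated system. Their Hausdorff
distance, based on a Prokhorov-type metric, is at most $\e^{4/9-o(1)}$ if
the diffusion matrix has bounded condition number wherever it is nonzero.
This covers every scalar system of the above kind, including the
mean-variance model of platoon control. A two-dimensional example shows
that the exponent $4/9$ cannot be increased in this class. Without the
condition on the diffusion matrix we obtain the upper bound $\e^{1/3-o(1)}$.

\medskip
\noindent{\bf Key Words.} platoon control, mean-variance control,
two-time-scale model, rate of weak convergence, coupling.
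\end{abstract}

\section{Introduction}

Vehicles in a platoon share road space, fuel, and communication bandwidth.
Allocating these resources means trading expected benefit against risk.
Yang, Yin, Wang, and Zhang \cite{YYWZ} formulated this trade-off as a
mean-variance problem with regime switching, building on \cite{ZhouY}. The
environment is a Markov chain whose many states fall into clusters, with
fast transitions inside each cluster. Treating a cluster as one state gives
a much smaller limit system. Their main result \cite[Theorem 4.1]{YYWZ} says
that, for a fixed control, the total flow and the aggregated chain converge
weakly to this limit. It gives no rate, and controls depending on $\e$ are
left aside there.

An actual controller observes the fast chain and can react to it in any way.
For the limit system to replace the original one, whatever can be achieved
in either system should be nearly achievable in the other. We ask how small
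the error can be made, simultaneously for all controls and for whole paths.

Qualitative averaging for controlled systems goes back to Kushner
\cite{Kush} and Borkar and Gaitsgory \cite{BG}; see \cite{YZ,YYWZ2} for
two-time-scale chains and near-optimal controls. For uncontrolled equations
with fast switching, Sun and Xie \cite{SX} proved strong order $1/2$ when the
diffusion coefficient does not depend on the chain. When it does, strong
convergence can fail, and they obtained weak convergence on path space
without a rate, together with order one for smooth functions of the state at
a single time. Rates for Markovian value functions are known for first-order
systems with fast switching \cite{MT} and for certain fast diffusions
\cite{GM}. The recent error bounds in \cite{DGT} concern a slow volatility
that depends on neither the control nor the fast variable. For the related
problem of discretizing path-dependent control problems in time, rates
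were derived from strong invariance principles in \cite{Dol,Tan}. We know of
no earlier path-space rate that is uniform over controls when both the
control and the fast chain enter the volatility.

Our results assume a compact control set and coefficients that are Lipschitz
in the state and $\frac12$-H\"older in time.
\begin{enumerate}
\item Every control for either system can be matched by a control for the
other. Outside an event of probability $O(\e\log^2(1/\e))$, the aggregated
chains coincide and the states stay within $\e^{4/9-\gamma}$, for any fixed
$\gamma>0$. Here the diffusion matrix must have bounded condition number
where it is nonzero, which is automatic in dimension one. Without this
condition we prove the same with $1/3$ in place of $4/9$.
\item The exponent $4/9$ is optimal for a uniformly elliptic system in
dimension two, among all controls and all couplings. For the scalar model of
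\cite{YYWZ} it is optimal among couplings with small delay, a class that
contains the couplings we construct.
\end{enumerate}

To prove the upper bound, we let one system simulate the other and prescribe
the conditional law of its own state given the simulation. The fast chain
produces an error of order four in the Fourier transform of this law. Three
successive corrections absorb that error, and their time scales determine
the exponent. Several ingredients are borrowed. Coupling through a
prescribed conditional law is due to Rogers and Pitman \cite{RP} and Diaconis
and Fill \cite{DF}. Smoothing by a hidden shift is in the spirit of Krylov
\cite{Kry}, and correctors for the fast variable are standard \cite{Kush}.
Our couplings with delay are akin to the causal couplings of
\cite{Las,BBPSZ}. The lower bound uses a control to transmit information,
an idea familiar from \cite{Wit}.

Section \ref{sec:form} describes the two systems, and Section \ref{sec:pre}
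collects three lemmas. The main theorem is stated and proved in Section
\ref{sec:weak}. Section \ref{sec:near} treats near optimality and the
example showing sharpness. Section \ref{sec:fur} lists what remains open.

\section{Problem Formulation}\label{sec:form}

Let $\al^\e(\cdot)$ be a Markov chain on a finite set
$\M=\M_1\cup\dots\cup\M_l$ with generator
\[
Q^\e=\wdt Q/\e+\wdh Q,\qquad \wdt Q=\diag(\wdt Q^1,\dots,\wdt Q^l),
\]
where $\wdh Q$ is a generator and $\wdt Q^k$ is an irreducible generator on
$\M_k$. Let $(\mu_i)_{i\in\M_k}$ be the stationary distribution of
$\wdt Q^k$, and put $\lbar\al^\e(t)=k$ when $\al^\e(t)\in\M_k$. Let
$\lbar\al(\cdot)$ be the chain on $\{1,\dots,l\}$ with generator
\[
\lbar Q(k,k')=\sum_{i\in\M_k}\sum_{j\in\M_{k'}}\mu_i\wdh Q(i,j).
\]
Fix a compact metric space $U$ and a horizon $T$. The {\it original system}
and the {\it limit system} are the equations in $\rr^n$
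\begin{align}
dx^\e&=b(t,x^\e,\al^\e(t),u(t))\,dt+\sigma(t,x^\e,\al^\e(t),u(t))\,dw,
\label{orig}\\
dx&=\sum_{i\in\M_{\lbar\al(t)}}\big[\mu_i\,b(t,x,i,u^i(t))\,dt
+\sqrt{\mu_i}\,\sigma(t,x,i,u^i(t))\,dw^i\big].\label{lim}
\end{align}
The initial data are deterministic, with $x^\e(0)=x(0)$ and
$\lbar\al^\e(0)=\lbar\al(0)$. The processes $w$ and $w^i$ are independent
$d$-dimensional Brownian motions, independent of the chains. Each system
also carries an independent uniform random variable $\zeta$, used for
randomization. A control $u$, or $(u^i)_{i\in\M}$, is {\it admissible} if it
has values in $U$, or $U^\M$, and is predictable for the filtration
generated by the chain, the Brownian motions, and $\zeta$ of its system. It
may depend on $\e$. As in \cite[Section 5]{YYWZ}, the limit control has one
component for each fast state.

We use the following conditions, where a prime denotes transposition.
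\begin{itemize}
\item[(A1)] Each of $f=b,\sigma$ is continuous, $|f(t,x,i,u)|\le K(1+|x|)$,
and
\[
|f(t,x,i,u)-f(s,y,i,u)|\le K|x-y|+K(1+|x|)|t-s|^{1/2}.
\]
\item[(A2)] There is $c_0>0$ such that $a=\sigma\sigma'$ satisfies
$a\ge c_0(\tr a)I$ everywhere.
\end{itemize}
Condition (A2) allows $a$ to vanish, and it always holds if $n=1$. We extend
the coefficients beyond $T$ by their values at $T$. The flow model of
\cite{YYWZ} is the scalar case
\begin{equation}\label{flow}
b=r(t,i)x+B(t,i)u,\qquad \sigma=u'\Sigma(t,i),\qquad U\subset\rr^{d_1}.
\end{equation}
It satisfies (A1) and (A2) if $r,B,\Sigma$ are $\frac12$-H\"older in $t$.
Controls of linear growth, such as the mean-variance feedback, are included
by writing $u=(1+|x|)v$ with $v$ in a ball.

Write $y^*$ for the supremum of $|y(t)|$ over the time interval under
consideration, which is $[0,T]$ unless stated otherwise. The distance between
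a law of $(x^\e,\lbar\al^\e)$ and a law of $(x,\lbar\al)$ is the infimum of
those $r>0$ for which some coupling satisfies
\[
P\big((x^\e-x)^*>r\ \text{ or }\ \lbar\al^\e\not\equiv\lbar\al
\text{ on }[0,T]\big)\le r .
\]
It dominates the Prokhorov distance on the Skorohod space. For $l=1$ it is
the Prokhorov distance on $C([0,T];\rr^n)$, by Strassen's theorem. Let
$D(\e)$ be the resulting Hausdorff distance between the sets of laws
attainable in \eqref{orig} and in \eqref{lim}.

When a control is given for one system, we call that system the
{\it reference} and the other the {\it follower}. A coupling has
{\it delay} $s$ if it is realized on the probability space of the follower,
and the copy of the reference on $[0,t]$ is measurable for the follower's
filtration at time $t+s$, for every $t$.

Throughout, $\e$ is small. We put $\beta=4/9$ if (A2) holds and $\beta=1/3$
otherwise, and
\[
L=\log(1/\e),\qquad h=\e L^2,\qquad \delta=\e^\beta L,\qquad
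\eta=\e/\delta^2 .
\]
Both $\eta$ and $h/\delta^2$ tend to zero. The letters $K,K_p,c$ denote
positive constants that do not depend on $\e$ or on the controls, and
$\|\cdot\|_p$ is the $L^p$ norm. Under (A1), all moments of $(x^\e)^*$ and
$x^*$ are bounded uniformly in $\e$ and the controls.

\section{Preliminary Results}\label{sec:pre}

Let $H$ be the Hilbert space of power series
$f(\xi)=\sum_\iota f_\iota\xi^\iota$ in $n$ variables with real coefficients
and $\|f\|^2=\sum f_\iota^2<\infty$. These are analytic functions on the
open unit polydisc of $\mathbb C^n$, and $|f|_\infty$ denotes the supremum
there. Parseval's identity gives $\|fg\|\le|f|_\infty\|g\|$. Let $H_j$ be
the subspace of series with no terms of degree less than $j$. Define
$\mathcal D=(\mathcal D_1,\dots,\mathcal D_n)'$ on $H_1$ by
$\mathcal D_r\xi^\iota=(\iota_r/|\iota|)\xi^{\iota-e_r}$. Each $\mathcal D_r$
is a contraction from $H_j$ to $H_{j-1}$, and $\xi'\mathcal Df=f$.

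The first lemma turns elements of $H$ into densities. The infinite product
in its proof is the classical construction of Ingham \cite{Ing}.

\begin{lem}\label{kernel}
There are a probability density $\rho(y)\le Ke^{-c|y|^{1/2}}$ on $\rr^n$ and
a constant $K_0\ge1$ with the following properties. The transform
$\wdh\rho(\omega)=\int e^{{\rm i}\omega'y}\rho(y)\,dy$ vanishes outside
$[-\frac12,\frac12]^n$. For $f\in H$, the function
$\rho_f=\sum f_\iota(-\partial)^\iota\rho$ satisfies
\[
|\rho_f|\le K_0\|f\|\rho,\qquad
\wdh{\rho_f}(\omega)=f({\rm i}\omega)\wdh\rho(\omega).
\]
\end{lem}

\para{Proof.}
Let $\psi(z)=\prod_{j\ge1}\sin(zj^{-3/2})/(zj^{-3/2})$. Since
$|\sin z/z|\le e^{|{\rm Im}\,z|}\min(1,1/|z|)$, we have
$|\psi(z)|\le K\exp(3|{\rm Im}\,z|-c|z|^{2/3})$. Cauchy's estimate on a
circle of radius $k$ gives $|(\psi^2)^{(k)}(y)|\le KR^ke^{-c|y|^{2/3}}$ for
real $y$ and some constant $R$. By subadditivity of the square root,
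$\rho_1=\psi^2*e^{-|\cdot|^{1/2}}$ is comparable to $e^{-|y|^{1/2}}$, and
$|\rho_1^{(k)}|\le KR^k\rho_1$. Dilate $\rho_1$ by $2R$, normalize, and take
the product over the coordinates. The resulting density satisfies
$|\partial^\iota\rho|\le K2^{-|\iota|}\rho$. Hence
$|\omega^\iota\wdh\rho(\omega)|\le K2^{-|\iota|}$ for all $\iota$, which gives
the support of $\wdh\rho$. The remaining assertions follow from the
Cauchy--Schwarz inequality and termwise integration. \qed

\begin{lem}\label{damp}
Let $\kappa_t$ be progressively measurable with $0\le\kappa_t\le K\delta^{-2}$.
Let $N$ be a continuous $H$-valued martingale whose scalar quadratic
variation has rate at most $\varrho^2\kappa_t$. Suppose that
$dA=dN-\lambda\kappa A\,dt$ and $A_0=0$, where $0<\lambda\le1$. Then
\[
P\Big(\sup_{t\le T+2}\|A_t\|\ge y\Big)\le
K\delta^{-2}\exp(-c\lambda y^2/\varrho^2).
\]
If $\lambda=0$, the bound holds with $\delta^2$ in place of $\lambda$.
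\end{lem}

\para{Proof.}
Put $V=\lambda\|A\|^2/(2\varrho^2)$. By It\^o's formula, the drift of $e^V$
is at most $\lambda\kappa e^V(\frac12-V)\le\kappa$. Stopping when
$\|A\|$ reaches $y$ gives the bound. If $\lambda=0$, let $\wdt A$ be the
solution with damping $\delta^2$. Then
$A=\wdt A+\delta^2\int\kappa\wdt A\,dt$, so
$\sup\|A\|\le K\sup\|\wdt A\|$. \qed

The next lemma is where the exponents arise. It shows that a small error of
order four in an exponential martingale can be compensated by a factor that
stays near one.

\begin{lem}\label{corr}
Let $X=\sum_iX^i$ be a finite sum of mutually orthogonal continuous
$\rr^n$-valued martingales starting at zero, with
$d\langle X^i\rangle=C^i_t\,dt$. Put $C=\sum C^i$ and $\kappa=\tr C$. Assume
$\kappa\le K\delta^{-2}$, and also $C\ge c_0\kappa I$ if $\beta=4/9$. Let
$f^i_t\in H_2$ be progressively measurable with $|f_t^i|_\infty\le K\eta$,
and set
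\[
q^i_t=\tfrac12\xi'C^i_t\xi,\qquad
\Gamma_t=\int_0^t\sum_iq^i_s(1+f^i_s)\,ds .
\]
Fix $\theta\in(0,1)$. For small $\e$ there are a continuous adapted process
$\phi_t\in1+H_1$ with $\phi_0=1$ and a stopping time $\tau>0$ such that
\begin{itemize}
\item $\|\phi_t-1\|\le\theta$ for $t\le\tau+h$, and
$P(\tau\le T+2)\le Ke^{-cL^2}$;
\item $Z_t(\xi)=\phi_t(\xi)\exp(\xi'X_t-\Gamma_t(\xi))$ is a continuous
martingale for each purely imaginary $\xi$ in the polydisc.
\end{itemize}
\end{lem}

\para{Proof.}
Let $g=\sum q^if^i$. Suppose that
\begin{equation}\label{phi}
d\phi=\sum_i(\Psi^i)'dX^i+\Big(g\phi-\sum_i\xi'C^i\Psi^i\Big)dt
\end{equation}
for some $H^n$-valued integrands $\Psi^i$. Then $Z$ is a local martingale by
It\^o's formula.

First let $\beta=4/9$. Put $\lambda_3=L^2\eta^2$,
$\lambda_2=L^2\lambda_3^2$, and $W=\kappa C^{-1}$, with $W=0$ where
$\kappa=0$. The matrix $W$ is bounded. Solve, from zero, the linear system
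\begin{align*}
dA_3&=\tfrac12\phi\sum_if^i\,\xi'dX^i-\lambda_3\kappa A_3\,dt,\\
dA_2&=\lambda_3(\mathcal DA_3)'W\,dX-\lambda_2\kappa A_2\,dt,\\
dA_1&=\lambda_2(\mathcal DA_2)'W\,dX,\qquad\qquad \phi=1+A_1+A_2+A_3 .
\end{align*}
Its coefficients are bounded operators, so it has a unique solution with
$A_j\in H_j$. Take
\[
\Psi^i=\tfrac12\phi f^i\xi+W(\lambda_3\mathcal DA_3+\lambda_2\mathcal DA_2).
\]
Then $\sum\xi'C^i\Psi^i=g\phi+\kappa(\lambda_3A_3+\lambda_2A_2)$, so
\eqref{phi} holds.

Let $\tau$ be the first time that some $\|A_j\|$ equals $\theta/4$. Before
$\tau$, the martingale parts of $A_3,A_2,A_1$ satisfy the hypothesis of Lemma
\ref{damp} with $\varrho=K\eta$, $K\lambda_3$, $K\lambda_2$, respectively. The
three ratios that enter that lemma are
\[
\frac{\lambda_3}{\eta^2}=L^2,\qquad \frac{\lambda_2}{\lambda_3^2}=L^2,\qquad
\frac{\delta^2}{\lambda_2^2}=\frac{\delta^{18}}{L^{12}\e^8}=L^6 .
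\]
Applying the lemma to the martingales stopped at $\tau$ gives
$P(\tau\le T+2)\le Ke^{-cL^2}$.

If $\beta=1/3$, take $\lambda_3=\lambda_2=0$ and $A_1=A_2=0$. Then $W$ is not
needed, and the only ratio is $\delta^2/\eta^2=L^6$.

In both cases, redefine $\phi_t=\phi_\tau\exp\int_\tau^tg\,ds$ for $t>\tau$.
This is \eqref{phi} with $\Psi^i=0$. Since $\|\phi_\tau-1\|\le3\theta/4$ and
$h|g|_\infty\le K\eta h/\delta^2\to0$, the bound up to time $\tau+h$ follows.
For imaginary $\xi$ and fixed $\e$, the process $Z(\xi)$ is bounded on bounded
time intervals, so it is a martingale. \qed

\section{Weak Convergence Results}\label{sec:weak}

\begin{thm}\label{main}
Assume {\rm (A1)}. Let $\beta=4/9$ if {\rm (A2)} holds, in particular if
$n=1$, and let $\beta=1/3$ otherwise. For each $\gamma\in(0,\beta)$ there
are $K$ and $\e_0>0$ such that the following holds for $\e\le\e_0$. Given any
admissible control for either of \eqref{orig} and \eqref{lim}, there are an
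admissible control for the other system and a coupling with delay $2\e L^2$
such that
\begin{gather}
P\big((x^\e-x)^*>\e^{\beta-\gamma}\ \text{ or }\
\lbar\al^\e\not\equiv\lbar\al\text{ on }[0,T]\big)\le K\e L^2,\label{main1}\\
\|(x^\e-x)^*\|_2\le K\e^{\beta-\gamma}.\label{main2}
\end{gather}
In particular, $D(\e)\le\e^{\beta-\gamma}$ for small $\e$. If $\sigma$ is
bounded, the right side of \eqref{main2} can be replaced by $K\e^\beta L^3$.
\end{thm}

\para{Proof.}
The proof has six steps. In Steps (i)--(v), $\sigma$ is bounded. Steps
(i)--(iv) establish the following lemma, in which there are no slow
transitions. Write $t_k=kh$; only grid points in $[0,T+2]$ are used.

\begin{lem}\label{stage}
Suppose that $\sigma$ is bounded, $\wdh Q=0$, and both systems start in the
same cluster. Let the state $y$ of the reference start at $y_0$, and the
state $\wdt y$ of the follower at $\wdt y_0$. For every control of the
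reference, one can construct a control of the follower and a copy of the
reference, including its driving noises, whose restriction to $[0,t_k]$ is
known to the follower at time $t_k$. On $[0,T+1]$ and for every $p\ge2$,
\[
\|(y-\wdt y)^*\|_p\le K_p\big(|y_0-\wdt y_0|+\delta L^2(1+|y_0|)\big).
\]
\end{lem}

In Steps (i)--(iv), the indices $i,j$ range over the common cluster, and
$\wdt Q$ denotes its block.

\para{Step (i): The control of the follower.}
We distinguish two cases.

{\it Case I: the reference is the limit system.} Put $s_i(t)=t$ and
$\wdh u^i(t)=u^i(t)$.

{\it Case II: the reference is the original system.} Add to its noises an
independent Poisson clock of rate $1/\e$. Let $s_i(t)$ be the last tick in
$[0,t]$ at which $\al^\e$ is in state $i$, or $0$ if there is none. Put
$\wdh u^i(t)=u(s_i(t))$.

In both cases let $\wdh b^i(t)$ and $\wdh\sigma^i(t)$ be the values of $b$
and $\sigma$ at $(s_i(t),y(s_i(t)),i,\wdh u^i(t))$. For $t<0$, set them equal
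to zero and let $\wdh u^i(t)$ be a fixed element of $U$. Define
\[
\wdh q^i_t(\xi)=\frac{\xi'\wdh\sigma^i(t)\wdh\sigma^i(t)'\xi}{2\delta^2},
\qquad \lbar q_t=\sum_i\mu_i\wdh q^i_t .
\]
Let $b_t$ be the drift of the reference, and write
$y(t)=y_0+\int_0^tb_s\,ds+\delta X_t$. Thus $X$ is the rescaled martingale
part of $y$. Let $S_k$ be the record of all noises of the reference on
$[0,t_k]$, including its variable $\zeta$.

The follower will hold a copy of $S_k$ at time $t_k$. It uses the control
$\wdh u^{\al^\e(t-)}(t-2h)$ in Case I, and $(\wdh u^i(t-2h))_i$ in Case II.
Using its own chain and Brownian motions, it also computes an auxiliary
process $Y$ with
\[
\delta\,dY_t=\wdh\sigma^{\al^\e(t)}(t-2h)\,dw\quad\text{(Case I)},\qquad
\delta\,dY_t=\sum_i\sqrt{\mu_i}\,\wdh\sigma^i(t-2h)\,dw^i\quad\text{(Case II)}.
\]
Put $j_k=\al^\e(t_k)$ in Case I. In Case II let $j_k$ take a single dummy
value. Let $p_k$ be the law of $j_k$.

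Given the follower's past at time $t_k$, the pair $(Y_{t_{k+1}},j_{k+1})$ is
obtained from $(Y_{t_k},j_k)$ by a transition kernel $P_k$. This kernel
depends only on $S_k$ and is translation invariant in $Y$. Its transform is
the matrix
\[
\mathcal T_k(\xi)(j,j')=E\big[e^{\xi'(Y_{t_{k+1}}-Y_{t_k})}
1_{\{j_{k+1}=j'\}}\,\big|\,S_k,\ j_k=j\big].
\]
In Case I, by the Feynman--Kac formula, $\mathcal T_k$ is the propagator over
$[t_k-2h,t_k-h]$ of the equation for row vectors
\begin{equation}\label{FK}
\dot v_t=v_t\big(\wdt Q/\e+\diag(\wdh q^i_t)\big).
\end{equation}
In Case II, $\mathcal T_k=\exp\int_{t_k-2h}^{t_k-h}\lbar q_s\,ds$.

\para{Step (ii): An exact identity for transforms.}
In this step we work under the law of the reference. We shall apply Lemma
\ref{corr} with $\theta=1/(2K_0)$, and construct row vectors $\Phi_k(\xi)$,
functions of $S_k$, such that
\begin{gather}
E[\Phi_{k+1}(\xi)\,|\,S_k]=\Phi_k(\xi)\mathcal T_k(\xi)\quad
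\text{for imaginary $\xi$ in the polydisc},\label{id}\\
\Phi_k(\xi,j)=e^{\xi'X_{t_k}}p_k(j)\chi_{k,j}(\xi),\quad
\chi_{k,j}\in1+H_1,\quad
\|\chi_{k,j}-1\|\le2\theta\ \text{ on }\{\tau>t_{k-1}\}.\label{near}
\end{gather}
Below, $o(1)$ denotes a function that vanishes at $\xi=0$ and tends to zero
uniformly in $\xi$, time, and the sample point.

{\it Case I.} Let $v_t$, $t\ge-2h$, solve \eqref{FK}, starting from the point
mass at the follower's initial state $\al^\e(0)$. Let $\pi^0_t$ be its value
at $\xi=0$. Then $\pi^0_{t_k-2h}=p_k$, and
$|\pi^0_t-\mu|\le Ke^{-cL^2}$ for $t\ge0$. We can write
$v_t=\pi_t\exp\int_0^t\pi_s\wdh q_s\,ds$, where $\wdh q$ is the column vector
$(\wdh q^i)$, the entries of $\pi$ sum to one, and
\[
\dot\pi=\pi\wdt Q/\e+\big[\pi\diag(\wdh q^i)-(\pi\wdh q)\pi\big].
\]
As long as $\sum_i|\pi(i)|\le2$, the bracket has size at most $K\delta^{-2}$.
Its entries sum to zero, and $e^{t\wdt Q/\e}$ decays like $e^{-ct/\e}$ on such
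vectors. Variation of constants therefore gives $|\pi_t-\pi^0_t|\le K\eta$
up to that time, and hence for all times.

The functions $f^i=(\pi(i)-\pi^0(i))/\mu_i$ are analytic and even in $\xi$,
and vanish at zero. Apply Lemma \ref{corr} with these $f^i$ and with
$X^i=\delta^{-1}\sqrt{\mu_i}\int\wdh\sigma^i\,dw^i$, so that
$q^i=\mu_i\wdh q^i$. Since
\[
\pi\wdh q=\sum_iq^i(1+f^i)+(\pi^0-\mu)\wdh q
\]
and $\Gamma$ changes by $O(h/\delta^2)$ over a time $2h$, we obtain
$v_{t_k-2h}(j)=p_k(j)e^{\Gamma_{t_k}}(1+o(1))$. Put
\[
\Phi_k=Z_{t_k}v_{t_k-2h}.
\]
Then \eqref{near} holds. Identity \eqref{id} holds because $Z$ is a
martingale and $v_{t_{k+1}-2h}=v_{t_k-2h}\mathcal T_k$ is a function of $S_k$.

{\it Case II.} Consider a chain with generator $\wdt Q$ and an independent
clock of rate one. Let $\vartheta_i$ be the first tick at which this chain is
in state $i$. The function
\[
F(j,z)=E_j\exp\Big(-\sum_i\mu_iz_i\vartheta_i\Big)
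\]
is analytic near $z=0$. Write $z^{j,s}$ for $z$ with its $j$th entry replaced
by $s$. The backward equation for $F$ is
\begin{equation}\label{F}
\wdt QF(\cdot,z)(j)+F(j,z^{j,0})-F(j,z)=\Big(\sum_i\mu_iz_i\Big)F(j,z).
\end{equation}
Differentiating at zero shows that $R_i(j)=E_j\vartheta_i$ satisfies
$\wdt QR_i(j)=-1+1_{\{j=i\}}R_i(i)$. Averaging against $\mu$ gives
\begin{equation}\label{R}
R_i(i)=1/\mu_i,\qquad \wdt QR_i(j)=-1+1_{\{j=i\}}/\mu_i,\qquad
\partial_{z_j}F(j,0)=-1 .
\end{equation}

Let $d\langle X\rangle=C_t\,dt$ and $q_t=\frac12\xi'C_t\xi$. Put
$z_t=(\e\wdh q^i_t)_i$ and $r_t=F(\al^\e(t),z_t)$. At a tick in state $j$, the
$j$th entry of $z_t$ is replaced by $\e q_t$. Hence, by \eqref{F} and with
$j=\al^\e(t)$, the drift of $r_t$ is
\[
\lbar q_tr_t+\e^{-1}\big[F(j,z_t^{j,\e q_t})-F(j,z_t^{j,0})\big]
=r_t\big[\lbar q_t-q_t(1+f_t)\big],
\]
where
\[
f_t=-1-r_t^{-1}\int_0^1\partial_{z_j}F(j,z_t^{j,s\e q_t})\,ds .
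\]
The entries of $z_t$ and the number $\e q_t$ are $O(\eta)$ and quadratic in
$\xi$. So \eqref{R} gives $f_t\in H_2$ and $|f_t|_\infty\le K\eta$. Apply
Lemma \ref{corr} to the single martingale $X$ and this $f$. The process
$N_t=r_t\exp(\Gamma_t-\int_0^t\lbar q_s\,ds)$ is a martingale of finite
variation, bounded on bounded intervals. Since $Z$ is continuous, $ZN$ is a
martingale. Put
\[
\Phi_k=Z_{t_k}N_{t_k}\exp\int_0^{t_k-2h}\lbar q_s\,ds
=e^{\xi'X_{t_k}}\phi_{t_k}\,r_{t_k}
\exp\Big(-\int_{t_k-2h}^{t_k}\lbar q_s\,ds\Big).
\]
The first expression gives \eqref{id}. The second gives \eqref{near}, since
its last two factors are $1+o(1)$.

\para{Step (iii): Construction of the copy.}
On $\{\tau>t_{k-1}\}$ define
\[
\nu_k(S_k;dz,j)=p_k(j)\,\rho_{\chi_{k,j}}(z-X_{t_k})\,dz .
\]
By \eqref{near} and Lemma \ref{kernel}, $0\le\rho_{\chi_{k,j}}\le2\rho$, and
$\nu_k$ is a probability measure with Fourier transform
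$\wdh\rho(\omega)\Phi_k({\rm i}\omega,j)$. Thus \eqref{id} implies
\begin{equation}\label{inter}
E[\nu_{k+1}\,|\,S_k]=\nu_kP_k\qquad\text{on }\{\tau>t_k\}.
\end{equation}

We build the copy so that, for every $k$, the record $S_k$ has its correct
law, and on $\{\tau>t_{k-1}\}$ the conditional law of $(Y_{t_k},j_k)$ given
$S_k$ is $\nu_k$. At time zero, the follower draws $S_0$ and then draws $Y_0$
from $\nu_0$. Suppose that the property holds at $t_k$, and let the follower
run until $t_{k+1}$.

On $\{\tau>t_k\}$, the conditional law of $(Y_{t_{k+1}},j_{k+1})$ given $S_k$
is $\nu_kP_k$. By \eqref{inter}, this is the $(z,j)$-marginal of
\[
P(dS_{k+1}\,|\,S_k)\,\nu_{k+1}(S_{k+1};dz,j),
\]
where $P(\cdot\,|\,S_k)$ is the transition law of the reference record.
Disintegrate this measure over $(z,j)$, and draw $S_{k+1}$ from its
conditional law at $(z,j)=(Y_{t_{k+1}},j_{k+1})$. On $\{\tau\le t_k\}$, draw
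$S_{k+1}$ from $P(\cdot\,|\,S_k)$. In either case the property holds at
$t_{k+1}$.

The records take values in standard Borel spaces. Each draw can therefore be
made with a fresh uniform variable extracted from the follower's $\zeta$, and
the control of Step (i) is admissible. Let $\G_t$ be generated by the
follower's chain and Brownian motions up to time $t$, and by the uniform
variables used so far. The follower's chain is Markov and its Brownian
motions are Brownian for this filtration.

\para{Step (iv): The error estimate.}
Step (iii) and the tail bound for $\rho$ give
\[
P\Big(\max_k|Y_{t_k}-X_{t_k}|>z,\ \tau>T+2\Big)\le Kh^{-1}e^{-c\sqrt z}.
\]
The event $\{\tau\le T+2\}$ has probability at most $Ke^{-cL^2}$, and $X^*$
and $Y^*$ have $L^p$ norms at most $K_p/\delta$. The largest oscillation of
$X$ or $Y$ over a grid interval has $L^p$ norm at most
$K_p\sqrt{hL}/\delta$, because their quadratic variations have rates at most
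$K\delta^{-2}$. Therefore
\begin{equation}\label{mart}
\|(Y-X)^*\|_p\le K_pL^2 .
\end{equation}

Next we compare the drifts. Put $\check b_t=\wdh b^{\al^\e(t)}(t-2h)$ in Case
I, and $\check b_t=\sum\mu_i\wdh b^i(t-2h)$ in Case II. We claim that
\begin{equation}\label{drift}
\Big\|\Big(\int_0^\cdot(\check b_s-b_s)\,ds\Big)^*\Big\|_p
\le K_p\sqrt h\,(1+|y_0|).
\end{equation}
Shifting time by $2h$ in such an integral costs at most $Kh(1+y^*)$.

In Case I, $b_s=\sum\mu_i\wdh b^i(s)$. Let $I_k$ be the integral of
$\check b_s-b_{s-2h}$ over $[t_k,t_{k+1}]$. It is $\G_{t_{k+1}}$-measurable
and bounded by $Kh(1+y^*)$. The functions $\wdh b^i$ occurring in it are
$\G_{t_{k-1}}$-measurable. Since the chain mixes during $[t_{k-1},t_k]$,
\[
|E[I_k\,|\,\G_{t_{k-1}}]|\le Khe^{-cL^2}(1+y^*).
\]
Subtract these conditional means and apply Burkholder's inequality to even
and odd $k$ separately. This gives \eqref{drift}.

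In Case II, \eqref{R} shows that, under the law of the reference,
\[
\e\sum_i\mu_iR_i(\al^\e(t))\wdh b^i(t)
-\int_0^t\Big(b_s-\sum_i\mu_i\wdh b^i(s)\Big)ds
\]
is a martingale. Its jumps are at most $K\e(1+y^*)$, and their number has
$L^p$ norm at most $K_p/\e$. Burkholder's inequality again gives
\eqref{drift}.

Now let $\check y(t)=y_0+\int_0^t\check b_s\,ds+\delta(Y_t-Y_0)$. By
\eqref{mart} and \eqref{drift},
\begin{equation}\label{check}
\|(\check y-y)^*\|_p\le K_p\delta L^2(1+|y_0|).
\end{equation}
The processes $\wdt y$ and $\check y$ are driven by the same chain and
Brownian motions. For $t\ge2h$ their coefficients use the same control
values. By (A1), with $s_i=s_i(t-2h)$, these coefficients differ by at most
\[
K\Big(|\wdt y(t)-\check y(t)|+(\check y-y)^*
+\max_i\big[|y(t)-y(s_i)|+(1+y^*)|t-s_i|^{1/2}\big]\Big).
\]
We have $t-s_i\le3h$ except with probability $Ke^{-cL^2}$. So the maximum has
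$L^p$ norm at most $K_p\sqrt h(1+|y_0|)$. The interval $[0,2h]$ contributes
at most $K_p\sqrt h(1+|\wdt y_0|)$ to $\|(\wdt y-\check y)^*\|_p$. The
Burkholder--Davis--Gundy and Gronwall inequalities, together with
\eqref{check}, complete the proof of Lemma \ref{stage}.

\para{Step (v): Slow transitions.}
Choose $\Lambda>\max_i|\wdh Q(i,i)|$, and put $\wdh P=I+\wdh Q/\Lambda$ and
$\lbar P=I+\lbar Q/\Lambda$. Represent each chain by means of a Poisson
process of rate $\Lambda$, whose points $\varsigma_1<\varsigma_2<\cdots$ we
call marks, and set $\varsigma_0=0$. Between marks, $\al^\e$ moves with
generator $\wdt Q/\e$ and $\lbar\al$ is constant. At a mark they move
according to $\wdh P$ and $\lbar P$, respectively. Note that
\begin{equation}\label{Pbar}
\lbar P(k,k')=\sum_{i\in\M_k}\mu_i\wdh P(i,\M_{k'}).
\end{equation}
The follower can generate its marks from its chain and $\zeta$ without
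looking ahead. It labels each jump as a mark with the appropriate
probability, and adds the marks that cause no jump. We include the marks in
$\G_t$ and give the copy of the reference the same marks. Let $J$ be the
number of marks in $(0,T+1]$. The estimates below are conditional on all the
marks; the construction itself uses only past marks.

Suppose that at time $\varsigma_r$ the copy has been built on
$[0,\varsigma_r]$ and both systems are in cluster $k$. Condition on
$\G_{\varsigma_r}$. The control of the reference is a predictable function of
its noises. Evaluating that function on a continuation with no further marks
gives an admissible control for the problem with $\wdh Q=0$. Apply Lemma
\ref{stage} to it, starting at time $\varsigma_r$. That construction consists
of stochastic integrals and disintegrations, so it can be chosen measurably
in the past. Its constants do not depend on the past.

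Let $\varsigma=\varsigma_{r+1}$ be the next mark, and suppose that
$\varsigma-\varsigma_r\ge2h$. Keep the copy on $[0,\varsigma-2h]$ and discard
the rest. The retained part is determined by time $\varsigma-h$. By
\eqref{Pbar} and mixing of the fast chain, each of the following laws is
within $Ke^{-cL^2}$ of $\lbar P(k,\cdot)$ in total variation:
\begin{itemize}
\item the law of the follower's cluster at $\varsigma$, given
$\G_{\varsigma-h}$;
\item the law of the reference's cluster at $\varsigma$ under its own
dynamics, given the retained part.
\end{itemize}
At time $\varsigma$, draw the reference's cluster from a maximal coupling of
these two laws, conditionally on the follower's cluster. Then draw its noises
on $(\varsigma-2h,\varsigma]$ from their conditional law given this cluster
and the retained part. The copy now has its correct law on $[0,\varsigma]$.
If the clusters agree, we repeat the procedure.

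We declare failure if the clusters disagree or if
$\varsigma-\varsigma_r<2h$. In the latter case we discard the copy after
$\varsigma_r$. After a failure, the copy is continued according to its own
conditional law given the marks, and the follower uses a constant control.
In all cases the copy has the correct law, and its restriction to $[0,t]$ is
final by time $t+2h$. Let $G$ be the event of no failure up to time $T+1$.
Averaging over the marks gives $P(G^c)\le Kh$. On $G$ the aggregated chains
coincide on $[0,T]$.

Let $d_r$ be the conditional $L^p$ norm of
$\sup_{t\le\varsigma_r}|x^\e(t)-x(t)|$ on the event of no failure up to
$\varsigma_r$. Conditioning on the marks does not affect the moment bounds
for the states. On $[\varsigma-2h,\varsigma]$ each state moves by at most
$K_p\sqrt h$ in $L^p$. Lemma \ref{stage} thus gives
$d_{r+1}\le K_p(d_r+\delta L^2)$, and the same estimate applies to the last
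interval, after $\varsigma_J$. Since $d_0=0$ and $J$ has all exponential
moments,
\begin{equation}\label{good}
\|1_G(x^\e-x)^*\|_p\le K_p\e^\beta L^3,\qquad P(G^c)\le K\e L^2 .
\end{equation}
Markov's inequality with large $p$ gives \eqref{main1}. H\"older's inequality
bounds the second moment on $G^c$ by $KP(G^c)^{9/10}\le K\e^{8/9}$. This
proves the theorem for bounded $\sigma$.

\para{Step (vi): Diffusion coefficients of linear growth.}
Let $R=\e^{-\gamma/2}$, and let $\Pi$ be the projection onto the closed unit
ball. The coefficients
\[
R^{-1}b(t,Rx,i,u),\qquad R^{-1}\sigma(t,R\,\Pi x,i,u)
\]
satisfy (A1), and (A2) if it was assumed, with constants independent of $R$.
The second is bounded uniformly in $R$. Apply \eqref{good} to these
coefficients, with the initial state divided by $R$, and multiply the states
by $R$. The resulting processes coincide with the solutions of \eqref{orig}
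and \eqref{lim}, for the same controls and noises, until they leave the ball
of radius $R$. That has probability at most $K_pR^{-p}$ for every $p$. Hence
\eqref{good} holds for the given coefficients, with a smaller event $G$ and
with $\e^{\beta-\gamma/2}L^3$ in place of $\e^\beta L^3$. The estimates
\eqref{main1} and \eqref{main2} follow as before. \qed

The H\"older condition in time is needed only for the rate.

\begin{cor}\label{meas}
In the flow model \eqref{flow}, let $r,B,\Sigma$ be bounded and measurable in
$t$, and let $U$ be compact. Then $D(\e)\to0$.
\end{cor}

\para{Proof.}
Approximate $r,B,\Sigma$ in $L^2(0,T)$ by uniformly bounded smooth functions.
By Gronwall's inequality, the solutions of both systems converge in mean
square, uniformly in time, in $\e$, and in the control. Apply Theorem
\ref{main} to the smooth coefficients. \qed

A bounded deterministic control $u(t)$ can be absorbed into $B$ and $\Sigma$.
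Each set of attainable laws is then a single point, and Corollary \ref{meas}
reduces to \cite[Theorem 4.1]{YYWZ} for that control.

\section{Near Optimality and Sharpness}\label{sec:near}

\subsection{Near Optimality}

Let $\mathcal F(x,\lbar\al)$ be a Borel function of the two paths. Assume that
it is Lipschitz in $x$ for the supremum norm, uniformly in $\lbar\al$, and
that $\mathcal F(0,\cdot)$ is bounded. The maximal drawdown is an example. Let
$v^\e$ and $\lbar v$ be the infima of $E\mathcal F$ over admissible controls
in the two systems.

\begin{cor}
Under {\rm (A1)}, with $\beta$ and $\gamma$ as in Theorem {\rm\ref{main}},
$|v^\e-\lbar v|\le K\e^{\beta-\gamma}$. A control that is $\theta$-optimal for
the limit system yields one that is $(\theta+K\e^{\beta-\gamma})$-optimal for
the original system. If $n=1$, the sets of attainable pairs {\rm(}mean,
standard deviation{\rm)} of the terminal state are within
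$K\e^{4/9-\gamma}$ of each other in the Hausdorff distance.
\end{cor}

\para{Proof.}
Under the coupling of Theorem \ref{main}, the two costs differ by at most
\[
KE(x^\e-x)^*+KP(\lbar\al^\e\not\equiv\lbar\al)^{1/2}\le K\e^{\beta-\gamma}.
\]
Using this in both directions proves the first two assertions. The mean and
the standard deviation are $1$-Lipschitz on $L^2$, which proves the last. \qed

\subsection{An Example Showing Sharpness}

\begin{exm}\label{ex}{\rm
Let $T=1$ and $\M=\{-1,1\}$. There is one cluster, $\wdh Q=0$, and $\al^\e$
changes sign at rate $1/(2\e)$. With $U=[1,2]$, consider
\[
dx^\e_1=\sqrt{1+\al^\e(t)/2}\;dw_1,\qquad dx^\e_2=u(t)\,dw_2,\qquad x^\e(0)=0 .
\]
Conditions (A1) and (A2) hold. Each coordinate is a flow model \eqref{flow}
with $r=B=0$. In the limit system, $x_1$ is a standard Brownian motion.}
\end{exm}

\begin{thm}\label{lower}
There is an absolute constant $C_*$ such that the following hold in Example
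{\rm\ref{ex}} for small $\e$, with $r=\e^{4/9}L^{-C_*}$.
\begin{itemize}
\item[\rm(a)] There is a control for the limit system such that
$P((x^\e-x)^*>r)>r$ for every control of the original system and every
coupling. Consequently $D(\e)=\e^{4/9+o(1)}$.
\item[\rm(b)] Regard the scalar equation for $x^\e_1$ as the follower. Every
coupling with the Brownian motion $x_1$ that has delay at most $\e^{9/10}$
satisfies $P((x_1^\e-x_1)^*>r)>r$.
\end{itemize}
\end{thm}

\para{Proof.}
Put $s=r^2L^4$, $N=\lfloor1/s\rfloor-1$, and $\lambda=\e/s$. We suppose that
the assertion fails and show that $\lambda\lesssim N^{-1/8}$. Here $\lesssim$
allows a factor $KL^{C_1}$, where the exponent $C_1$ does not depend on
$C_*$. This inequality means that
$\e\lesssim s^{9/8}=\e L^{9(4-2C_*)/8}$, which is false if $C_*$ is large.

\para{Step (i): Recording the first coordinate in the second.}
For $1\le k\le N$, let $\Delta_k$ be the point of
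$\mathcal E=\e^3\mathbb Z\cap[-L,L]$ nearest to
$(x_1(ks)-x_1((k-1)s))/\sqrt s$. These variables are independent and
identically distributed. Denote their joint law by $P^\circ$ and its
expectation by $E^\circ$. Their first four moments are within $K\e^3$ of the
standard normal ones.

A point of $\mathcal E$ can be encoded in $\lceil5L\rceil$ bits. Divide
$[ks,(k+1)s]$ into that many equal slots. In each slot let both components of
the limit control equal $1$ or $2$, according to the corresponding bit of
$\Delta_k$.

To decode a bit, divide its slot into $\lceil L^2\rceil$ equal pieces, of
length $s'\ge cr^2L$. Compute the root mean square of the increments of the
second coordinate over these pieces, divided by $\sqrt{s'}$. For $x_2$ this
number is within $1/4$ of the control, except with probability $Ke^{-cL^2}$.
A perturbation of the path by at most $r$ changes it by at most
$2r/\sqrt{s'}=O(L^{-1/2})$.

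Suppose that some control and coupling satisfy $P((x^\e-x)^*>r)\le r$. Apply
the decoder to $x^\e_2$, and call the result $\wdt\Delta_k\in\mathcal E$; an
invalid word is decoded as zero. Put
\[
\wdt X_k=\sum_{j\le k}\wdt\Delta_j,\qquad
Y_k=x^\e_1((k+1)s)/\sqrt s,\qquad \al_k=\al^\e((k+1)s).
\]
Let $\G_k$ now denote the filtration of the original system at time $(k+1)s$.
Then $\wdt\Delta_k$ is $\G_k$-measurable. With probability at least $1-2r$,
\begin{equation}\label{event}
\wdt\Delta_k=\Delta_k\ \ (1\le k\le N),\qquad
|Y_k-\wdt X_k|\le2L\ \ (0\le k\le N).
\end{equation}
If (b) fails, the same conclusions hold with $\wdt\Delta_k=\Delta_k$, because
the delay is less than $s$. We treat both cases together from now on.

\para{Step (ii): Conditional moments.}
Let $\ell_k$ be the density of the law of
$(\wdt\Delta_1,\dots,\wdt\Delta_k)$ with respect to $P^\circ$. Let $B_k\in\G_k$
be the event that, for all $j\le k$, both $|Y_j-\wdt X_j|\le2L$ and
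$\ell_j(\wdt\Delta_1,\dots,\wdt\Delta_j)\le2$. By \eqref{event}, the law of
$\wdt\Delta$ and $P^\circ$ differ by at most $2r$ on every set. The set where
some $\ell_j$ exceeds $2$ has at least twice as much mass under the former as
under the latter. Its mass is therefore at most $4r$, and $P(B_N^c)\le6r$.

We compute with power series in a scalar $\xi$, modulo $\xi^5$. In units of
time $s$ and space $\sqrt s$, the generator of $(x_1^\e,\al^\e)$ sends
$(1+\lambda\xi^2\al/4)e^{\xi y}$ to
\[
\Big[\frac{\xi^2}2\Big(1+\frac\al2\Big)\Big(1+\frac{\lambda\xi^2\al}4\Big)
-\frac{\xi^2\al}4\Big]e^{\xi y}
\equiv\Big(\frac{\xi^2}2+\frac{\lambda\xi^4}{16}\Big)
\Big(1+\frac{\lambda\xi^2\al}4\Big)e^{\xi y}.
\]
Thus the coefficients of degree at most four of
\begin{equation}\label{poly}
(1+\lambda\xi^2\al_k/4)\exp\big(\xi Y_k-k(\xi^2/2+\lambda\xi^4/16)\big)
\end{equation}
are $\G_k$-martingales. For $z\in\mathcal E^k$ define $M_{k,j}(z)$ by
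\[
\sum_{j=0}^4M_{k,j}(z)\xi^j\equiv
\frac{E\big[(1+\lambda\xi^2\al_k/4)e^{\xi(Y_k-\wdt X_k)};\ B_k,\
(\wdt\Delta_1,\dots,\wdt\Delta_k)=z\big]}
{P^\circ((\Delta_1,\dots,\Delta_k)=z)} .
\]
We regard these as adapted processes under $P^\circ$, and write $E^\circ_k$
for conditional expectation given $\Delta_1,\dots,\Delta_k$. We have
$|M_{k,j}|\le KL^4$. Moreover, $M_{k,0}$ is a supermartingale with values in
$[0,2]$, and $E^\circ|M_{N,0}-1|\le Kr$.

Expand $e^{\xi\Delta_{k+1}}/E^\circ e^{\xi\Delta_{k+1}}
=1+\sum_{j\ge1}\mathcal H_{k+1,j}\xi^j$. For $1\le j\le4$, the variables
$\mathcal H_{k+1,j}$ are centered and bounded by $KL^4$. Put
$d_{k,j}=M_{k+1,j}-M_{k,j}$. The martingale property of \eqref{poly} gives
\begin{equation}\label{rec}
E^\circ_kd_{k,j}=-\sum_{i<j}E^\circ_k[d_{k,i}\mathcal H_{k+1,j-i}]
+1_{\{j=4\}}\frac\lambda{16}M_{k,0}+e_{k,j},\qquad
\sum_{k<N}E^\circ|e_{k,j}|\le KL^4 .
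\end{equation}
Indeed, first compute $E^\circ_k[e^{\xi\Delta_{k+1}}\sum_jM_{k+1,j}\xi^j]$
with $B_k$ in place of $B_{k+1}$. By \eqref{poly}, the result is
$e^{\xi^2/2+\lambda\xi^4/16}\sum_jM_{k,j}\xi^j$. The events
$B_k\setminus B_{k+1}$ are disjoint, so this replacement has total cost at
most $KE(L+\max_k|Y_{k+1}-Y_k|)^4\le KL^4$. Dividing by
$E^\circ e^{\xi\Delta_{k+1}}$ instead of $e^{\xi^2/2}$ costs at most
$KN\e^3L^4$ more. Comparing coefficients yields \eqref{rec}.

\para{Step (iii): Total variations.}
Let $V_j=E^\circ\sum_{k<N}|d_{k,j}|$. Write the Doob decomposition
$M_{k,0}=M_{0,0}+\mathcal N_k-\mathcal A_k$. Both $E^\circ\mathcal A_N$ and
$E^\circ|\mathcal N_N|$ are at most $Kr$. Burkholder's weak-type inequality
\cite{Burk} states that the square function of $\mathcal N$ exceeds $y$ with
probability at most $3E^\circ|\mathcal N_N|/y$. Hence
\[
P^\circ\Big(\Big(\sum_kd_{k,0}^2\Big)^{1/2}>y\Big)\le Kr/y .
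\]
The square root is at most $2\sqrt N$, so its mean is at most $KrL$. By the
Cauchy--Schwarz inequality, $V_0\le K\sqrt N\,rL\lesssim1$.

For $1\le j\le3$, the bound on $M_{k,j}$ and \eqref{rec} give
\[
E^\circ\sum_kd_{k,j}^2
=E^\circ\Big[M_{N,j}^2-M_{0,j}^2-2\sum_kM_{k,j}E^\circ_kd_{k,j}\Big]
\lesssim1+\sum_{i<j}V_i .
\]
Thus $V_j^2\lesssim N(1+\sum_{i<j}V_i)$, and successively
\[
V_1\lesssim N^{1/2},\qquad V_2\lesssim N^{3/4},\qquad V_3\lesssim N^{7/8}.
\]
Finally, take expectations in \eqref{rec} with $j=4$ and sum over $k$. The
left side telescopes, and $E^\circ M_{k,0}\ge1/2$. We obtain
$\lambda N\lesssim N^{7/8}$, which is the desired contradiction. The last
assertion of (a) follows by combining this bound with Theorem \ref{main}.
\qed

\section{Further Remarks}\label{sec:fur}

Under (A1) and (A2), the limit system reproduces every attainable path law of
the original system, and conversely, with error $\e^{4/9-o(1)}$. No larger
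exponent holds for the whole class. The obstruction is that a control can
write the past into the path, so that any approximating system must generate
that past as it goes along.

Several questions are not settled here. For scalar systems we have proved
optimality of $4/9$ only among couplings with small delay, and unrestricted
couplings may do better. We do not know whether $1/3$ is optimal without
(A2). Theorem \ref{lower} concerns the Prokhorov distance, and we make no
claim of optimality for \eqref{main2} or for individual cost functionals.
Our constants depend on the generators, and the controls we construct are
randomized and path dependent. Chains with transient fast states, and chains
that the controller cannot observe, are not covered.

\end{document}
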